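# Allowing One Retraction Can Destroy the Threshold Structure of Quickest Change Detection in Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dahlin, Bose and Veeravalli reduce controller switching under an abrupt change of transition kernel to Bayesian change detection for a finite Markov chain. They show that one posterior threshold per state is optimal when the switch is irreversible. We ask how much of this structure survives when the switch may be retracted at most $m$ times, $1\le m<\infty$. For every $\delta>0$ and every sufficiently small change rate, we construct a fixed pair of fast-mixing chains on which every rule with $K$ thresholds per state loses at least a constant times $K^{-2-\delta}$, for all $K$. The exponent 2 is sharp, since the loss is $o(K^{-2})$ on every finite instance. We also construct an instance with rational data on which no optimal rule is computable. In both examples, the decisions have no influence on the observations.

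## 1 Introduction

A controller designed for one environment should be replaced when the environment changes. If the change is hidden, the time of replacement must be inferred from the state trajectory. Dahlin, Bose and Veeravalli [DBV22] study this question for a Markov decision process (MDP) whose kernel changes at a geometric time with parameter $\rho$. They approximate the regret of a single controller switch by a quickest change detection (QCD) cost. Their main theorem says that it is optimal to switch when the posterior probability of a change exceeds a state-dependent threshold. This structure goes back to [Shi07] for independent data; see also [Yak94, FKT+23] for Markov data.

A premature switch leaves the wrong controller in place for $1/\rho$ steps on average. The simplest improvement is to let the decision maker take the switch back. There is good reason to expect thresholds to survive. When the observations do not depend on the decisions, thresholds are optimal both with no retractions and with unlimited retractions.

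We show that they can fail at every budget in between. Section 2 formulates the problem, and Section 3 defines the loss from using only $K$ thresholds per state. In Section 4, we prove that this loss is always $o(K^{-2})$, and that on a fixed instance it can be at least of order $K^{-2-\delta}$. On that instance, the optimal decision alternates infinitely often near every point of a Cantor set. In Section 5, we give an instance on which no algorithm implements an optimal rule. Both examples require $\rho$ to be small. Their chains are irreducible and aperiodic, with mixing times bounded by an absolute constant, so the fast-mixing assumption of [DBV22] does not exclude them.

The closest earlier counterexample that we know is due to Ross [Ros71]. For a two-state deteriorating machine with costly inspections, he showed that the optimal policy can have four regions. Reversible decisions also appear in the two-threshold scheme of [BLH17] and in tracking with switching costs [BL09]. Undecidability is known for general partially observed MDPs [MHC03] and for the total variation distance between hidden Markov models [Kie18]. Those proofs keep an automaton in the hidden state. Here the hidden state is one bit that flips once, the observations cannot be controlled, and the only costs are delay and false alarm. To our knowledge, even the need for infinitely many thresholds has not been shown in this setting. Section 6 concludes, and all proofs are in the appendices.

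## 2 Formulating the Change Detection Problem with Retractions

An *instance* consists of a finite set $\mathbb X$, transition kernels $P_1,P_2$ on it, an initial state $X_0$, and numbers $\rho\in(0,1)$ and $r>0$. The change point has law $\mathbb P\{\Gamma=t\}=\rho(1-\rho)^{t-1}$ for $t\ge1$. The mode is $\Theta_t=1$ for $t<\Gamma$ and $\Theta_t=2$ otherwise, and $X_t\sim P_{\Theta_t}(\cdot|X_{t-1})$.

A *rule* chooses $D_t\in\{1,2\}$ as a function of $X_0^t=(X_0,\dots,X_t)$, with $D_{-1}=1$. We say that the alarm is *off* when $D_t=1$ and *on* when $D_t=2$. A *retraction* is a move from on to off. Let $\mathcal S_m$ be the set of rules that make at most $m$ retractions, and define

$$
\mathcal R(D):=\mathbb E\sum_{t\ge0}\Big(\mathbf 1\{D_t=1,\Theta_t=2\}+r\,\mathbf 1\{D_t=2,\Theta_t=1\}\Big),\qquad \mathcal R_m^\star:=\inf_{D\in\mathcal S_m}\mathcal R(D). \tag{1}
$$

A rule in $\mathcal S_0$ is a stopping time $\tau$, with cost $\mathbb E(\tau-\Gamma)_++r\,\mathbb E(\Gamma-\tau)_+$. This is the normalized approximate regret of [DBV22], with $r=\lambda\rho$ in their notation.

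The cost (1) is also an exact undiscounted regret against the mode-observing controller. The corresponding MDP has action-independent kernels, and its unobserved, mode-dependent stage cost is the summand in (1).

We call an instance *well mixing* if $P_1$ and $P_2$ are irreducible and aperiodic and if, from any initial law, each is within total variation distance $(4/5)^{\lfloor t/3\rfloor}$ of its stationary law after $t$ steps.

## 3 Defining the Loss of Threshold Rules

Put $\sigma:=1-\rho$, $\varepsilon:=\rho/r$, and

$$
p_t:=\mathbb P\{\Theta_t=2\mid X_0^t\},\qquad z_t:=\frac{p_t}{r(1-p_t)}.
$$

We call $z_t$ the *belief*. By Bayes' rule, a transition $x\to y$ with likelihood ratio $L(x,y)=P_2(y|x)/P_1(y|x)$ sends $z$ to $L(x,y)(z+\varepsilon)/\sigma$. For bounded $F$ on $[0,\infty)\times\mathbb X$, let

$$
TF(z,x):=\sigma\sum_{y:\,P_1(y|x)>0}P_1(y|x)\,F\big(L(x,y)(z+\varepsilon)/\sigma,\ y\big).
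$$

Let $V_j$ and $W_j$ denote the normalized costs-to-go with $j$ retractions left, when the alarm is currently off and on, respectively. The Bellman equations are

$$
Q_j:=z-1+TV_j,\qquad V_j=\min\{Q_j,TW_j\},\qquad W_0=0,\qquad W_{j+1}=\min\{Q_j,TW_{j+1}\}. \tag{2}
$$

In each minimum, the first entry corresponds to choosing off and the second to choosing on. For a given rule and $p_t<1$, let $\Delta_t\ge0$ be the amount by which the entry chosen at time $t$ exceeds the minimum. Set $\Delta_t=0$ when there is no choice or $p_t=1$.

**Proposition 1.** *The following hold for every instance.*

*(a) The system (2) has a unique bounded solution. The functions $V_j,W_j$ take values in $[-1/\rho,0]$, are concave and nondecreasing in $z$, and satisfy $W_{j+1}\le V_j$.*

*(b) For finite $m$ and $D\in\mathcal S_m$,*

$$
\mathcal R(D)-\mathcal R^\star_m=\mathbb E\sum_{t\ge0}\Big(r(1-p_t)\Delta_t+\mathbf 1\{p_t=1,\ D_t=1\}\Big). \tag{3}
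$$

*(c) For $m=0$, one threshold per state is optimal. For $m=\infty$, it is optimal to have the alarm on exactly when $z_t\ge1$. If the instance has rational data, both rules are computable.*

The threshold assertion for $m=0$ is that of [DBV22]. We call a rule *computable* if a Turing machine maps each history $X_0^t$ of positive probability to $D_t$.

A *$K$-threshold rule* chooses $D_t$ as a function of $t$, $X_t$, $D_{t-1}$, the number of retractions left, and $p_t$. With the other arguments fixed, this function may change value at most $K$ times as $p_t$ ranges over $[0,1]$. The class includes every lookup table on a partition of $[0,1]$ into $K+1$ intervals. Define

$$
\mathcal L_m(K):=\inf\{\mathcal R(D):\ D\in\mathcal S_m\text{ is a $K$-threshold rule}\}-\mathcal R_m^\star .
$$

Proposition 1 gives $\mathcal L_0(1)=\mathcal L_\infty(1)=0$.

## 4 The Sharp Exponent of the Loss $\mathcal L_m(K)$

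We begin with what remains true in general.

**Theorem 2.** *For every instance and every finite $m$, we have $\mathcal L_m(K)=o(K^{-2})$ as $K\to\infty$.*

Our main result shows that the exponent cannot be improved, even with a single retraction.

**Theorem 3.** *Fix $r>0$ and $\delta\in(0,1)$. For every sufficiently small $\rho$, there is a well mixing instance with $O(1/\rho)$ states that has the following properties.*

*(a) For each finite $m\ge1$, there is $c_m>0$ such that $\mathcal L_m(K)\ge c_mK^{-2-\delta}$ for all $K\ge1$.*

*(b) Suppose the alarm is on and one retraction is left. At one of the states, there is a Cantor set of beliefs, of Hausdorff dimension at least $1-\delta$, each point of which is a limit both of beliefs where retracting is strictly optimal and of beliefs where keeping the alarm on is strictly optimal.*

The instance does not depend on $K$. The constants $c_m$ depend on the instance and are small, so the theorem concerns the rate at which the loss decays.

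To see the mechanism, define for $j\ge1$

$$
G_j:=V_{j-1}-W_j\in[0,1/\rho],\qquad H_j:=Q_{j-1}-TW_j=z-1+TG_j ,
$$

and abbreviate $V=V_0$, $W=W_1$, $G=G_1$ and $H=H_1$. Using the last retraction is strictly optimal where $H<0$, and saving it is strictly optimal where $H>0$.

The decision in [DBV22] compares a concave function with an affine one. In contrast, $H$ is a difference of two concave functions. The threshold for the final alarm gives it concave kinks, and later chances to retract give it convex kinks. A loop in the chain copies both kinds of kink to every scale. After cancelling the affine part, we obtain

$$
H=c\sum_{j\ge0}\theta^j\varphi(B^j\zeta)
$$

on an interval of beliefs. Here $\zeta$ is a rescaled belief, $\varphi$ is periodic, $B$ is an integer of order $1/\rho$, and $\theta$ is of order $B^{-2}$. This is a Takagi-type series whose oscillations of width $1/K$ have height close to $K^{-2}$.

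## 5 An Instance with No Computable Optimal Rule

Theorem 3 rules out a description by finitely many thresholds. The next result rules out any algorithmic description.

**Theorem 4.** *Fix a rational $r>0$. For every sufficiently small rational $\rho$, there is a well mixing instance with rational transition probabilities such that, for each finite $m\ge1$, no optimal rule in $\mathcal S_m$ is computable.*

The proof stores a word in the digits of the belief, and makes $H$ at that belief proportional to the output of a weighted automaton on the word. An earlier decision then depends on the sum of the positive parts of these outputs. The use of such sums to encode an undecidable question follows [Kie18].

The values in (2) can still be approximated to any accuracy by value iteration. Theorem 4 concerns exact optimality.

## 6 Conclusions

The threshold theorem of [DBV22] does not extend to any finite positive number of retractions, even for uncontrolled, fast-mixing observations. What remains is approximate optimality of $K$ thresholds, with loss $o(K^{-2})$. No larger exponent holds for all instances.

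Our examples use small $\rho$, many states, and some transitions that are possible in only one mode. We do not know whether the same behavior occurs for independent observations or for strictly positive kernels.

## 7 Appendices

### 7.1 Proof of Proposition 1

The operator $T$ is monotone and has sup-norm $\sigma<1$. Hence (2), restricted to indices at most $m$, has a unique bounded solution, which is the limit of value iteration from zero. The iteration preserves the range $[-1/\rho,0]$, concavity and monotonicity in $z$, and the inequalities $V_{j+1}\le V_j$ and $W_{j+1}\le W_j$. The last of these gives $W_{j+1}\le\min\{Q_j,TW_j\}=V_j$. This proves (a).

Given $X_0^t$, the expected stage cost in (1) is

$$
r(1-p_t)\big[1+(z_t-1)\mathbf 1\{D_t=1\}\big] \tag{4}
$$

if $p_t<1$, and is $\mathbf 1\{D_t=1\}$ if $p_t=1$. For bounded $F$, we also have

$$
\mathbb E\big[(1-p_{t+1})F(z_{t+1},X_{t+1})\mid X_0^t\big]=(1-p_t)\,TF(z_t,X_t),
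$$

where terms with $p=1$ are zero. Telescope (2) along the trajectory and use $\mathbb E(1-p_t)=\sigma^t\to0$. This shows that $\mathcal R(D)$ equals $r/\rho+rV_m(0,X_0)$ plus the right side of (3). That right side is nonnegative. It vanishes for the rule that always picks a minimizer and has the alarm on when $p_t=1$. This proves (b).

For $m=\infty$, minimize (4) at each time. For $m=0$, it is optimal to raise the alarm once $Q_0\ge0$. The function $Q_0(\cdot,x)$ is negative at zero and increases with slope at least one, so it has a unique zero. For rational data, value iteration shows that this zero is a computable real. The finite beliefs are then rational, and the set of rationals at or above a fixed computable real is decidable. This proves (c). ∎

We record three consequences of (2) and part (a). Let $Z:=2+1/\rho$.

- **(F1)** If $z\ge Z$, then $Q_j\ge1$ for all $j$. So on is better than off by at least one, and $V=0$.
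- **(F2)** If $z\ge1$, then $H\ge z-1$ and $W=TW$.
- **(F3)** We always have $G_j\le(H_j)_+$. Wherever $Q_0\le0$, and in particular for $z\le1$, we have $V=Q_0$ and $G=H_+$.

### 7.2 Proof of Theorem 2

Fix a state and one of the finitely many minima in (2) with index at most $m$. Let $F(z)$ be its first entry minus its second. Both entries are finite and concave on $(-\varepsilon,\infty)$. So $F''$ is a finite signed measure on $[0,Z]$, with Jordan decomposition $\mu^+-\mu^-$.

For $\eta\in(0,1)$, let $N(\eta)$ be the greatest length of an increasing sequence in $[0,Z]$ along which $|F|>\eta$ and the sign of $F$ alternates. We claim that $N(\eta)=o(\eta^{-1/2})$.

Split such a sequence into $\lfloor N(\eta)/4\rfloor$ groups of four consecutive points, spanning disjoint intervals $I$. The three chords in a group have slopes of alternating sign and of magnitude at least $2\eta/|I|$. Therefore

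$$
|I|\cdot\min\{\mu^+(I),\mu^-(I)\}\ge4\eta .
$$

Fix $\kappa>0$. Since $\mu^+$ and $\mu^-$ are mutually singular, there are disjoint compact sets $C^+,C^-$ such that $\mu^\pm$ has mass less than $\kappa$ outside $C^\pm$. Choose $d>0$ so that no interval shorter than $d$ meets both sets.

At most $Z/d$ of the intervals $I$ have length at least $d$. Over the others, the sum of $\min\{\mu^+(I),\mu^-(I)\}$ is at most $2\kappa$. The Cauchy–Schwarz inequality gives

$$
\lfloor N(\eta)/4\rfloor\le Z/d+\sqrt{\kappa Z/(2\eta)} .
$$

As $\kappa$ is arbitrary, the claim follows.

Now sweep $z$ upward, and change the decision only when it would otherwise be wrong by more than $\eta$. This uses at most $N(\eta)+1$ changes. By (F1), the decision is on for $z\ge Z$, and we also choose on when $p=1$. Doing this for every state and every minimum gives a rule with $o(\eta^{-1/2})$ thresholds and $\Delta_t\le\eta$. By (3), its loss is at most $r\eta/\rho$. Taking $\eta=c/K^2$ with $c>0$ arbitrary completes the proof. ∎

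### 7.3 Building Blocks for Theorems 3 and 4

From now on, $r$ is fixed and $\rho$ is sufficiently small. Constants in $O(\rho)$ depend only on $r$.

We describe an instance by a directed graph with at most one edge per ordered pair of nodes. A state is a node together with a bit. Each edge has probabilities $q_1,q_2$ in the two modes and is of one of two types.

- An *ordinary* edge to a node $y$ has $q_1,q_2>0$ and redraws the bit uniformly. Its *weight* is $w=\sigma q_1$ and its *gain* is $a=q_2/w$. It contributes $wF(a(z+\varepsilon),y)$ to $TF$.
- A *revealing* edge to $y$ keeps the bit in mode 1 and flips it in mode 2. It contributes $\sigma q_1F(0,y)$ to $TF$.

The solution of (2) does not depend on the bit, so we suppress it. An ordinary edge of any prescribed gain is feasible if its weight is small enough. All our graphs have the following form.

1. The node $\mathsf o$ has an ordinary loop with $q_1=1-\rho^3$ and gain $1/(1+\varepsilon)$. Write its $q_2$ as $1-h$, so that $h=\rho+\varepsilon+O(\rho^2)$. The remaining probability goes along a revealing edge to a node $\mathsf e$.
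2. A *counterweight* node has an ordinary edge to $\mathsf o$ with $q_1=1$. Its remaining mode-2 probability goes along a revealing edge to $\mathsf e$.
3. Every other node is *standard*. Its ordinary edges have total probability at most $1/2$ in mode 1 and at most $3/4$ in mode 2. The remainder goes along a revealing edge to $\mathsf o$.
4. The node $\mathsf e$ is standard. It has one ordinary edge, with gain $Z/\varepsilon$ and $q_2=1/2$, to a standard node $\mathsf b$. All further nodes are reachable from $\mathsf b$ by ordinary edges. The initial state is $(\mathsf e,0)$.

The *opening* is the history that visits $\mathsf e,\mathsf b,\mathsf o$ in turn $m-1$ times and then visits $\mathsf e,\mathsf b$, with all bits zero.

**Lemma 5.** *Every such instance is well mixing and has the following properties.*

*(a) For $z\in[0,1]$, we have $V(z,\mathsf o)=W(z,\mathsf o)=(z-\bar z)/h$. The constant $\bar z\in[1,1+\rho]$ depends only on $\rho$ and $r$, and is rational if they are.*

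*(b) At a standard node with $1\le z\le10$, we have $G=z-1+TG$.*

*(c) Along the opening, a rule in $\mathcal S_m$ either has $\Delta_t\ge1$ at some time, or ends with the alarm on and exactly one retraction left.*

*Proof.* In either mode and from any node, the chain is at $\mathsf o$ after two steps with probability at least $(1-h)/4$. It then takes the loop, which redraws the bit, with probability at least $1-h$. So every three-step law dominates $1/5$ times the uniform law on $\{\mathsf o\}\times\{0,1\}$. This gives the mixing bound. In both modes, all states are reachable from these two, which gives irreducibility and aperiodicity.

(a) Let $s$ be the supremum of $G_j$ over the point $(0,\mathsf e)$ and the points $(z,\mathsf o)$ with $z\le1$. The loop at $\mathsf o$ maps $[0,1]$ into itself. The edge $\mathsf e\to\mathsf b$ has weight $\varepsilon/(2Z)$, so it contributes at most $\varepsilon/2<1$ to $TG_j$. Hence (F3) gives $s\le\sigma s$, and so $s=0$. In particular, $V=W$ at these points.

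For $z\le1$, (F3) also gives

$$
V(z,\mathsf o)=z-1+\sigma(1-\rho^3)\,V\Big(\frac{z+\varepsilon}{1+\varepsilon},\mathsf o\Big)+\sigma\rho^3\,V(0,\mathsf e).
$$

The bounded solution is affine with slope $1/h$. Setting $z=1$ gives $V(1,\mathsf o)\in[-\rho,0]$, which bounds $\bar z$. By (F1),

$$
V(0,\mathsf e)=-1+\Big(\sigma-\frac{\varepsilon}{2Z}\Big)V(0,\mathsf o).
$$

These linear equations determine $\bar z$ as a rational function of $\rho$ and $r$ over $\mathbb Q$.

(b) Here $Q_0\le9+(\sigma/2)V(0,\mathsf o)\le 9-\sigma/(2h)<0$. Apply (F2) and (F3).

(c) The belief at each visit to $\mathsf b$ is $Z$, so on is better by at least one. The belief at each visit to $\mathsf o$ is zero. There $H_j=-1$ for every $j\ge1$, because $s=0$. So retracting is better by one. ∎

**Coordinates.** Let $B$ be the multiple of 8 in $[2/\varepsilon,\,2/\varepsilon+8)$. Define

$$
z(\zeta):=\varepsilon\Big(2B+\frac{\zeta}{10}\Big)\quad(|\zeta|\le B),\qquad \hat z(\zeta):=\frac{z(\zeta)+\varepsilon}{5}\quad(0\le\zeta\le1).
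$$

Then $z(\zeta)\in[3.8,4.3]$ and $\hat z(\zeta)=4/5+O(\rho)$. An edge of gain $1/5$ sends $z(\zeta)$ to $\hat z(\zeta)$. An edge of gain 5 sends $\hat z(\zeta)$ to $z(\zeta+60)$.

**Links.** Let $\alpha>0$ and $s\in[1.8\varepsilon,2.2\varepsilon]$. A *link* is a pair of ordinary edges through a private standard node, with gains $a_1=\varepsilon/(s-\varepsilon)\in[5/6,5/4]$ and $\alpha/a_1$. It sends $z$ to $\alpha(z+s)$. Its weight is the product of the two edge weights.

Suppose that

$$
1+1/B\le1/\alpha\le1+1.05/B,\qquad |t|\le1 .
$$

The choice $s=2\varepsilon B(1/\alpha-1)+\varepsilon t/10$ gives a *short link*, which sends $z(\zeta)$ to $z(\alpha(\zeta+t))$. It preserves the range $|\zeta|\le B$, and the belief at its private node lies in $[3,6]$. Give its second edge weight $1/4$. Then any family of short links of total weight at most $1/80$ uses probability at most $1/10$ at its source, in each mode.

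**Gadgets.** Write $F\equiv F'$ when $F-F'$ is affine on the interval under consideration. A *gadget* is a set of new nodes, with edges only to each other and to $\mathsf o$ and $\mathsf e$, together with finitely many entry edges having weights $w_i$, gains $a_i$ and distinct targets $y_i$. It *supplies* a function $F$ on $[0,1]$ if

$$
\sum_i w_i\,G\big(a_i(\hat z(\zeta)+\varepsilon),\,y_i\big)\equiv F(\zeta).
$$

In mode 1, our gadgets exit only to $\mathsf o$, with belief at most one. By Lemma 5(a), the supplied function therefore does not depend on the rest of the graph. Entry weights are scaled down when a gadget is attached. Thus positive linear combinations of supplied functions are also supplied.

**Lemma 6.** *If $F$ is supplied, then for all small $c>0$ there is a standard node $\mathsf g$, called a gate, such that for $\zeta\in[0,1]$,*

$$
H(\hat z(\zeta),\mathsf g)=cF(\zeta),\qquad G(\hat z(\zeta),\mathsf g)=cF(\zeta)_+ .
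$$

*Proof.* Attach the gadget to $\mathsf g$ with its entry weights multiplied by $c$. It contributes $cF+c\ell$ to $TG$, where $\ell$ is a fixed affine function of $z=\hat z(\zeta)$. It suffices to add a contribution $u-vz:=1-z-c\ell(z)$. Note that $(u,v)\to(1,1)$ as $c\to0$.

Put $\xi_1=(u+v\varepsilon(1+2h))/\bar z$ and $\xi_2=v/\xi_1$. Add an edge of weight $h\xi_1/\sigma$ and gain $1/(2h)$ from $\mathsf g$ to a counterweight $\mathsf c$. Give the edge $\mathsf c\to\mathsf o$ gain $2h\xi_2$. The resulting beliefs at $\mathsf c$ and $\mathsf o$ are

$$
z'=\frac{z+\varepsilon}{2h},\qquad z''=\xi_2\big(z+\varepsilon(1+2h)\big).
$$

For small $c$, both $\xi_1$ and $\xi_2$ are $1+O(\rho)$. The first edge has $q_1=O(\rho)$ and $q_2=1/2+O(\rho)$, and the second has $q_2=O(\rho)$. So the edges are feasible and $\mathsf g$ is standard.

Since $z''=4/5+O(\rho)<1$, Lemma 5(a) gives

$$
Q_0(z',\mathsf c)=z'-1-\frac{\sigma(\bar z-z'')}{h}=\frac{1/5+O(\rho)}{h}>0 .
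$$

Thus $V(z',\mathsf c)=0$ and $W(z',\mathsf c)=-\sigma(\bar z-z'')/h$. The new edge therefore contributes $\xi_1(\bar z-z'')=u-vz$ to $TG$. Hence $H=cF$, and (F3) gives the formula for $G$. ∎

The identity (6) in the next proof is a form of Raabe's multiplication formula for periodic Bernoulli functions.

**Lemma 7.** *Let $\varphi:\mathbb R\to\mathbb R$ be continuous and piecewise affine. Suppose that its slope jumps are 1-periodic and occur only on $B^{-1}\mathbb Z$. If $0<\theta\le1/(80(B+1)^2)$, then*

$$
\Phi(\zeta):=\sum_{j\ge0}\theta^j\varphi(B^j\zeta)
$$

*is supplied by a gadget with $O(B)$ nodes.*

*Proof.* A *leaf* is a standard node with no ordinary edges. At a leaf, (2) and Lemma 5(a) give

$$
G(z)=\min\{(z-1)_+,\ \sigma\bar z/h\}.
$$

This has a convex kink at $1$ and a concave kink at $1+\sigma\bar z/h>2$.

Take a new standard node $\mathsf y$, and consider its beliefs $z(\zeta)$ for $|\zeta|\le B$. By choosing the gain of an edge from $\mathsf y$ to a leaf, we can place either kink at any prescribed $\zeta$. The other kink then falls outside this range. With one leaf per kink of $\varphi$ in $(-B,B)$, these edges contribute $c\varphi$ to $TG$ up to an affine function, for some small $c>0$.

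Put $n=B+1$ and $\omega=n^2\theta\le1/80$. For $d=0,\dots,B$, add a short link from $\mathsf y$ to itself with weight $\omega/n$ and map $\zeta\mapsto(B\zeta+d)/n$. Define

$$
\mathcal AF(\zeta):=\frac1n\sum_{d=0}^{B}F\Big(\frac{B\zeta+d}{n}\Big).
$$

Apply Lemma 5(b) at $\mathsf y$ and at the private nodes. It shows that $Y(\zeta):=G(z(\zeta),\mathsf y)$ satisfies

$$
Y=\ell_0+c\varphi+\omega\mathcal AY\quad\text{on }[-B,B], \tag{5}
$$

with $\ell_0$ affine. Since $\mathcal A$ has sup-norm one and preserves affine functions, $Y\equiv c\sum_j\omega^j\mathcal A^j\varphi$.

We claim that

$$
\mathcal A\big[\varphi(B^j\,\cdot)\big]\equiv n^{-2}\varphi(B^{j+1}\,\cdot). \tag{6}
$$

Let $J(x)$ be the slope jump of $\varphi$ at $x$, and put $y=B^{j+1}\zeta$. The slope jump of the left side at $\zeta$ is

$$
n^{-2}B^{j+1}\sum_{d=0}^{B}J\Big(\frac{y+B^jd}{n}\Big).
$$

As $B$ and $n$ are coprime, the arguments of $J$ run once through all solutions of $nx=y$ in $\mathbb R/\mathbb Z$. On the support of $J$, we have $nx=x$ in $\mathbb R/\mathbb Z$. So the sum equals $J(y)$. The two sides of (6) thus have the same slope jumps, which proves the claim.

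It follows that $Y\equiv c\Phi$. The series for $\Phi$ converges uniformly on $[-B,B]$, because $\varphi$ grows at most quadratically and $\theta B^2<1$. Finally, enter $\mathsf y$ by an edge of gain 5, and note that $\Phi(\zeta+60)\equiv\Phi(\zeta)$. ∎

For a word $\mathbf d=d_1\cdots d_j$ over the digits $\{0,\dots,B-1\}$, write $|\mathbf d|=j$ and $[\mathbf d]=\sum_id_iB^{-i}$.

### 7.4 Proof of Theorem 3

**• Step (a). Constructing an oscillating gate**

Let $\varphi$ be the 1-periodic function that linearly interpolates the values $0,1,0,-1,0,0$ at the points $0,\frac18,\frac14,\frac38,\frac12,1$. Let $\theta=1/(80(B+1)^2)$. Lemmas 6 and 7 give a gate $\mathsf g$ with $H=c\,\Phi$ for some $c\in(0,1]$.

For $\mathbf d\in\{B/2,\dots,B-1\}^j$, define a pair of *level-$j$ targets*

$$
\zeta^+=[\mathbf d]+\tfrac18B^{-j},\qquad \zeta^-=[\mathbf d]+\tfrac38B^{-j}.
$$

For $i<j$, the fractional part of $B^i\zeta^\pm$ lies in $[1/2,1)$. For $i>j$, the number $B^i\zeta^\pm$ is an integer. In both cases $\varphi$ vanishes, so

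$$
H(\hat z(\zeta^\pm),\mathsf g)=\pm c\,\theta^j . \tag{7}
$$

There are $(B/2)^j$ such pairs, and they span disjoint intervals.

The numbers in $[0,1]$ whose base-$B$ digits are all at least $B/2$ form a Cantor set of dimension $\log(B/2)/\log B$. Each of them lies within $B^{-j}$ of both members of a level-$j$ pair. Since $B\to\infty$ as $\rho\to0$, this proves part (b).

**• Step (b). Making every target reachable**

We use expansions in a rational base, in the spirit of [AFS08]. Add a standard node $\mathsf s$. For each integer $d$ with $|d|\le B-1$, give it a short link to itself with weight $1/(160B)$ and map

$$
\zeta\mapsto\frac{(B-1)\zeta+d}{B}.
$$

Add an edge $\mathsf s\to\mathsf g$ of gain $1/5$ and weight $1/10$. Add three two-edge paths of small weight from $\mathsf b$ to $\mathsf s$, which take the belief from $Z$ first to $4$ and then to $z(-1)$, $z(0)$ or $z(1)$. This completes the instance. It has $O(B)=O(1/\rho)$ states.

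We claim that each $\zeta\in B^{-i}\mathbb Z\cap[-1,1]$ is reached from $\{-1,0,1\}$ by exactly $i$ links. Let $i\ge1$, and suppose by symmetry that $\zeta\ge0$. Choose $d\in\{1,\dots,B-1\}$ congruent to $B^i\zeta$ modulo $B-1$. The preimage of $\zeta$ under the corresponding link is

$$
\frac{B\zeta-d}{B-1}=\zeta+\frac{\zeta-d}{B-1}.
$$

It lies in $B^{-(i-1)}\mathbb Z$ and in $[\zeta-1,\zeta]\subset[-1,1]$. The claim follows by induction.

For each level-$j$ target, fix a history with all bits zero that consists of the opening, a path to $\mathsf s$, then $j+1$ links leading to the target, and then the edge to $\mathsf g$. These histories all end at the same time.

Define the *mass* of a history as the probability that it occurs and the mode is still 1 at its end. Fixing the bits costs a factor $1/4$ per link. So each of our histories has mass at least $c'(640B)^{-j}$, where $c'>0$ does not depend on $j$.

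**• Step (c). Bounding the loss**

Fix a $K$-threshold rule $D\in\mathcal S_m$, and let $j$ be the least integer with $(B/2)^j\ge2K$. Call a level-$j$ target *lost* if $\Delta_t\ge c\theta^j$ at some time along its history.

Suppose that a target is not lost. By Lemma 5(c), the rule ends the opening with the alarm on and one retraction left. All beliefs from then until just before $\mathsf g$ are at least 3, so by (F2) the alarm stays on. By (7), the rule then makes the optimal decision at $\mathsf g$.

For all targets that are not lost, this last decision is given by one function of the belief, with at most $K$ changes. The two targets in a pair require opposite decisions. Hence at most $K$ pairs contain no lost target, and at least $\frac12(B/2)^j$ targets are lost.

Assign each lost target to the shortest prefix of its history at which $\Delta_t\ge c\theta^j$. The mass of a prefix is at least the total mass of the target histories that extend it. So (3) gives

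$$
\mathcal R(D)-\mathcal R_m^\star\ \ge\ \frac{rcc'}2\Big(\frac B2\cdot\frac{\theta}{640B}\Big)^j=\frac{rcc'}2\,\big(320(B+1)\big)^{-2j}.
$$

Since $(B/2)^{j-1}<2K$, the right side is at least $c_mK^{-\nu}$, where

$$
\nu=\frac{2\log(320(B+1))}{\log(B/2)} .
$$

For small $\rho$, we have $\nu\le2+\delta$. This proves part (a). ∎

### 7.5 Proof of Theorem 4

We use three standard facts.

- There are disjoint recursively enumerable sets $S_1,S_2\subset\mathbb N$ such that no decidable set contains $S_1$ and is disjoint from $S_2$ [Rog67].
- Every recursively enumerable set is Diophantine [Mat93]. So there are an integer $k$ and integer polynomials $E_1,E_2$ such that $n\in S_i$ if and only if $E_i(n,x)=0$ for some $x\in\mathbb N^k$.
- A *rational series* is a function on words of the form $f(d_1\cdots d_j)=e_1^{\top}M_{d_1}\cdots M_{d_j}b$, with rational matrices $M_d$ and a rational vector $b$. Rational series include indicators of regular languages. They are closed under rational linear combinations, pointwise products and concatenation products [BR11].

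We choose all free parameters below to be rational.

**• Step (a). Supplying kinks weighted by a rational series**

We show that for every rational series $f$ on the digits and all small $\theta>0$, the following function is supplied:

$$
\sum_{\mathbf d}\theta^{|\mathbf d|}f(\mathbf d)\,(\zeta-[\mathbf d])_+ . \tag{8}
$$

First we remove the signs, as in [Tur69]. Choose $\kappa>0$ so that $|\kappa b_i|\le1$ and each $\kappa M_d$ has absolute row sums at most one. Consider a probabilistic automaton with states $(i,\pm)$ and an absorbing dead state, started at $(1,+)$. On digit $d$, it moves from $i$ to $i'$ with probability $\kappa|M_d(i,i')|$, multiplying its sign by that of $M_d(i,i')$. With the remaining probability, it moves to the dead state. Its output is $1\pm\kappa b_i\ge0$ at $(i,\pm)$ and 1 at the dead state. Its expected output on $\mathbf d$ is

$$
\bar f(\mathbf d)=1+\kappa^{|\mathbf d|+1}f(\mathbf d).
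$$

Create a standard node for each reachable automaton state. The entry edge of the gadget has gain $2Z$ and leads to an extra standard node, where $G=-W$ by (F1). From there, an edge of gain $5/(2Z)$ leads to the initial automaton state. The belief on arrival is $z_0+\varepsilon\zeta/10$, for a constant $z_0=4+O(\rho)$. Put

$$
c_1=\frac{2\varepsilon B}{B-1},\qquad c_2=\frac{\varepsilon}{B-1},\qquad a=\frac{1-c_2}{z_0+c_1}.
$$

For a small $\vartheta>0$, add the following, omitting anything of weight zero.

- For each automaton transition on a digit $d$, add a link with $\alpha=B$ and $s=2\varepsilon-\varepsilon d/(10B)$. Its weight is $4\vartheta$ times the transition probability.
- From each automaton state, add a link to a standard node $\mathsf q$, with $\alpha=a$ and $s=c_1+c_2/a$. Its weight is a fixed small multiple of the state's output.
- Give $\mathsf q$ an ordinary loop of gain $1/B$ and weight $1/4$.

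A link of the first kind sends $z+c_1$ to $B(z+c_1)-\varepsilon d/10$. Suppose the chain reads a word $\mathbf d$ of length $j$, moves to $\mathsf q$, and takes the loop $i$ times. Its belief $y_i$ then satisfies

$$
y_i-c_2=B^{j-i}\Big(1-c_2+\frac{a\varepsilon}{10}\big(\zeta-[\mathbf d]\big)\Big). \tag{9}
$$

All beliefs before $\mathsf q$ exceed one, so $W=TW$ there by (F2).

At $\mathsf q$, the loop preserves $[0,1]$. As in Lemma 5(a), (F3) then gives $G=0$ and $W=z-1+TW$ for $z\le1$. Combining this with (F2), we get $W=-(1-z)_++TW$ for all $z$. Hence, up to a constant,

$$
-W(y_0,\mathsf q)=\sum_{i\ge0}4^{-i}(1-y_i)_+ .
$$

By (9), the terms with $i<j$ vanish and those with $i>j$ are affine in $\zeta\in[0,1]$. The term $i=j$ equals $4^{-j}(a\varepsilon/10)([\mathbf d]-\zeta)_+$. Summing over words, the gadget supplies a positive multiple of

$$
\sum_{\mathbf d}\vartheta^{|\mathbf d|}\bar f(\mathbf d)\,(\zeta-[\mathbf d])_+ .
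$$

Next apply Lemma 7, with parameter $\vartheta/B$, to a function $\varphi$ whose slope jumps by $-1$ at each integer and nowhere else. This supplies $-\sum_{\mathbf d}\vartheta^{|\mathbf d|}(\zeta-[\mathbf d])_+$. The sum of the last two functions is $\kappa$ times (8), with $\theta=\kappa\vartheta$.

**• Step (b). Evaluating a series on a stored word**

For a word $\mathbf d$ over $\{0,\dots,B-4\}$, let $\zeta_{\mathbf d}:=[\mathbf d]+(B-2)B^{-|\mathbf d|-1}$. Given a rational series $f$ on such words, form a new series as follows. It takes the values $f(\mathbf d)$, $-2f(\mathbf d)$ and $f(\mathbf d)$ on $\mathbf d$ followed by the digit $B-3$, $B-2$ and $B-1$, respectively. It vanishes on all other words.

For this new series, the three terms of (8) belonging to $\mathbf d$ form a tent with center $\zeta_{\mathbf d}$ and half-width $B^{-|\mathbf d|-1}$. The supports of different tents have disjoint interiors, because the first digit exceeding $B-4$ identifies $\mathbf d$. After renaming $\theta$, we conclude that for all small $\theta>0$ there is a supplied function $F$ with

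$$
F(\zeta_{\mathbf d})=\theta^{|\mathbf d|}f(\mathbf d)\quad\text{for all }\mathbf d . \tag{10}
$$

**• Step (c). Encoding $S_1$ and $S_2$**

Choose an integer $C$ such that $E_i(n,x)^2<C^\ell$ whenever $\ell\ge1$ and $n,x_1,\dots,x_k<2^\ell$. For small $\rho$, we can identify the alphabet $\Sigma=\{0,1\}^{k+1}\times\{0,\dots,C-1\}^2$ with a subset of the digits $\{2,\dots,B-4\}$.

Given a word, let $n$ count its zeros and let $\ell$ count its letters from $\Sigma$. Those letters spell $k+1$ binary numbers $x_1,\dots,x_k,u$ and two base-$C$ numbers $y_1,y_2$, each with $\ell$ digits. Every letter updates these quantities affinely, so they are rational series. Hence so is

$$
f=2+\mathbf 1\{y_1=0\}-\mathbf 1\{y_2=0\}-3\Big[(\ell-n-1-u)^2+\sum_{i=1}^2\big(E_i(n,x)^2-y_i\big)^2\Big].
$$

If the bracket is nonzero, then $f\le0$. For $\ell\le n$, it is never zero. For $\ell>n$ and each $x$, it is zero for exactly one choice of $(u,y_1,y_2)$. Writing $\mathbf d10^n$ for the word $\mathbf d$ followed by a one and $n$ zeros, we obtain

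$$
\sum_{\mathbf d\in\Sigma^\ell}f(\mathbf d10^n)_+=\mathbf 1\{\ell>n\}\big(2\cdot2^{k\ell}+N_1(n,\ell)-N_2(n,\ell)\big), \tag{11}
$$

where $N_i(n,\ell)$ counts the zeros of $E_i(n,\cdot)$ in $\{0,\dots,2^\ell-1\}^k$.

We next need paths that prepend a digit. For large $B$, there is an integer $N$ with $(1+1/B)^N<B<(1+1.05/B)^N$. So there are $N$ rational values of $\alpha$, each admissible for a short link, with product $1/B$. Concatenate these links, and use a shift only in the last. This realizes $\zeta\mapsto(\zeta+d)/B$ for any $|d|\le B-2$, with any sufficiently small weight. Call the result a *long link*.

Take $F$ as in (10) for the series $f$, and let $\mathsf g'$ be its gate from Lemma 6. Build a gadget as follows.

- Enter by an edge of gain 5, followed by a long link with $d=-59$ to a standard node $\mathsf s'$. The net effect is $\zeta\mapsto(\zeta+1)/B$.
- For each $d\in\Sigma$, give $\mathsf s'$ a long link to itself. All these links have the same small weight $\omega$.
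- Add an edge $\mathsf s'\to\mathsf g'$ of gain $1/5$ and small weight.

Unroll Lemma 5(b) along these links, and use Lemma 6 at $\mathsf g'$. This shows that the gadget supplies a positive multiple of

$$
F_1(\zeta)=\sum_{\mathbf d\in\Sigma^*}\omega^{|\mathbf d|}\,F\big([\mathbf d1]+B^{-|\mathbf d|-1}\zeta\big)_+ .
$$

By (10) and (11),

$$
F_1(\zeta_{0^n})=C_0\,(2^k\omega\theta^2)^n+\theta^{n+1}\sum_{\ell>n}(\omega\theta)^\ell\big(N_1(n,\ell)-N_2(n,\ell)\big),
$$

where $C_0>0$ is rational and does not depend on $n$.

For small $\theta$, we may also apply (10) to the constant series $-1$, with parameter $2^k\omega\theta^2$. Adding $C_0$ times the resulting function to $F_1$ cancels the first term. Let $\mathsf g$ be the gate of this sum. Since $S_1$ and $S_2$ are disjoint,

$$
H(\hat z(\zeta_{0^n}),\mathsf g)>0\ \text{ for }n\in S_1,\qquad H(\hat z(\zeta_{0^n}),\mathsf g)<0\ \text{ for }n\in S_2 . \tag{12}
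$$

**• Step (d). Checking that the data are rational**

Only the counterweight parameters $\xi_1,\xi_2$ need attention. They are rational if the affine remainders hidden by $\equiv$ have rational coefficients. Such remainders arise in three places.

In Lemma 7, take $\varphi$ to be rational on $\mathbb Q$. It is a rational quadratic plus a periodic function, and $B^j\zeta$ is eventually periodic modulo one for rational $\zeta$. So $\Phi$ is rational on $\mathbb Q$. By (5), applying $I-\omega\mathcal A$ to the affine function $Y-c\Phi$ gives a function that is rational on $\mathbb Q$. The operator $I-\omega\mathcal A$ acts on affine functions by an invertible rational matrix. Hence $Y-c\Phi$ has rational coefficients.

In Step (a), the coefficients are rational combinations of values of $\Phi$ on $\mathbb Q$ and of absolutely convergent sums $\sum_{\mathbf d}g(\mathbf d)$ of rational series $g$. Such a sum is rational, because $\sum_{\mathbf d}g(\mathbf d)t^{|\mathbf d|}$ is a rational function of $t$ over $\mathbb Q$.

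In Step (c), the remainder at $\mathsf s'$ is the fixed point of a contraction on affine functions whose coefficients are rational.

**• Step (e). Concluding the proof**

Add an edge from $\mathsf b$ to a new standard node $\mathsf s$ that sends the belief $Z$ to $z((B-2)/B)$. Give $\mathsf s$ a long link to itself with $d=0$, and an edge of gain $1/5$ to $\mathsf g$. Take all these weights small. This completes the instance, which is well mixing by Lemma 5.

Given $n$, consider the history with all bits zero that follows the opening, moves to $\mathsf s$, takes the long link $n$ times, and moves to $\mathsf g$. It is computable from $n$, has positive mass, and ends with belief $\hat z(\zeta_{0^n})$.

By (3), an optimal rule in $\mathcal S_m$ has $\Delta_t=0$ all along this history. By Lemma 5(c) and (F2), it reaches $\mathsf g$ with the alarm on and one retraction left. By (12), it then keeps the alarm on if $n\in S_1$ and retracts if $n\in S_2$.

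If the rule were computable, the set of $n$ for which it keeps the alarm on would be decidable, would contain $S_1$, and would be disjoint from $S_2$. No such set exists. ∎
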